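\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{fullpage,parskip,paralist,microtype}
\usepackage{hyperref}

\newcommand*{\bR}{\mathbb{R}}
\newcommand*{\bN}{\mathbb{N}}
\newcommand*{\bE}{\mathbb{E}}
\newcommand*{\bP}{\mathbb{P}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand*{\evid}{\mathcal{E}}
\newcommand*{\IS}{S^{\rm IS}}
\newcommand*{\one}{\mathds{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

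\title{\bf The central limit theorem for\\ Markov chain importance sampling --\\ a short proof from first principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov chain importance sampling (MCIS) estimates an integral by reweighting all proposals of an acceptance rejection algorithm.
Schuster and Klebanov proved a central limit theorem for this estimator under geometric ergodicity and a moment condition of order $2+\epsilon$.
They transfer four stability properties to an augmented chain and then quote the central limit theorem for geometrically ergodic chains.
We prove the same result, for every initial distribution and with the same variance, without the transfer and without quoting any limit theorem for Markov chains, mixing sequences or martingales.
An induction of a few lines gives the decay of correlations, and one second order Taylor expansion gives both the normal limit and its variance.
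\end{abstract}

\section{Introduction}
\label{section:Introduction}

The Metropolis--Hastings (MH) algorithm and the unadjusted Langevin algorithm (ULA) are standard ways to approximate an integral $\bE_\mu[f]=\int f\,\mathrm d\mu$, $f\in L^1(\mu)$, when the probability measure $\mu$ on $\bR^d$ is specified by an unnormalized density $\rho$,
\[
\mathrm d\mu(x)=\evid^{-1}\rho(x)\,\mathrm dx,
\qquad
\evid=\int\rho(x)\,\mathrm dx\in(0,\infty).
\]
Both are instances of the following scheme.

\begin{algorithm}[acceptance rejection scheme]
\label{alg:AcceptReject}
Fix jointly measurable proposal densities $q(y|x)$ on $\bR^d$, a measurable function $\alpha\colon\bR^{2d}\to[0,1]$ and a possibly random initial state $X_1$. For $k=1,2,\dots$, using fresh randomness in each step:
\begin{compactenum}[(i)]
\item Propose $Y_k\sim q(\cdot|X_k)$.
\item Move to $X_{k+1}=Y_k$ with probability $\alpha(X_k,Y_k)$, and otherwise stay at $X_{k+1}=X_k$.
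\end{compactenum}
\end{algorithm}

\begin{assumption}
\label{assumption:Stationary}
The chain $(X_k)$ has a stationary distribution $\pi$, and the probability density
\[
\rho_Y(y)\coloneqq\int q(y|x)\,\pi(\mathrm dx)
\]
is positive almost everywhere on $\{\rho>0\}$.
\end{assumption}

This assumption is in force throughout. Its second part is needed to define the importance weights, and it is automatic when $q$ is globally supported, i.e.\ positive.

\citet{SK} introduced an estimator of $\bE_\mu[f]$ that uses every proposal $Y_k$, whether accepted or not. Their main theoretical result is a central limit theorem (CLT).
To prove it, they show that the augmented chain $Z_k=(X_k,Y_k)$ inherits aperiodicity, irreducibility, Harris positivity and geometric ergodicity from $(X_k)$, extend the CLT of \citet{CG} to vectors, and apply the delta method.
Most of the difficulty lies in the quoted CLT, which rests on the renewal theory of Harris chains and on a limit theorem for strongly mixing sequences.

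We give a direct proof that needs none of this theory.
Apart from basic integration theory, it uses only L\'evy's continuity theorem and Slutsky's lemma.
There are two ideas.
First, if a suitable function of mean zero is added to the rescaled distance from stationarity, the sum can be bounded by induction. This replaces small sets, splitting and renewal theory.
Second, the characteristic function of a sum over the proposals is obtained by iterating a contraction of $L^1(\pi)$ that has an explicit approximate eigenfunction. This replaces both the analysis of the augmented chain and the quoted CLT.

Section~\ref{section:MCIS} recalls the estimator and Section~\ref{section:Convergence} states the results. Section~\ref{section:RelatedWork} compares the argument with earlier ones, and Section~\ref{section:Conclusion} concludes. The complete proofs are in Appendix~\ref{section:Proofs}.

\section{The Markov chain importance sampling estimator}
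\label{section:MCIS}

If $X_k\sim\pi$, then $Y_k$ has density $\rho_Y$. It is therefore natural to treat the proposals as an importance sample from $\rho_Y$.

\begin{definition}[\citealp{SK}]
The \emph{Markov chain importance sampling} (MCIS) estimator of $\bE_\mu[f]$ is
\[
\IS_K(f)\coloneqq\frac{\sum_{k=1}^K\phi(Y_k)}{\sum_{k=1}^K w(Y_k)},
\qquad
w\coloneqq\frac{\rho}{\rho_Y},
\qquad
\phi\coloneqq fw.
\]
\end{definition}

We put $w=0$ where $\rho_Y\in\{0,\infty\}$, and $\IS_K(f)=0$ if its denominator vanishes. Assumption~\ref{assumption:Stationary} gives
\begin{equation}
\label{equ:Means}
\bE_{Y\sim\rho_Y}[\phi(Y)]=\evid\,\bE_\mu[f],
\qquad
\bE_{Y\sim\rho_Y}[w(Y)]=\evid.
\end{equation}

\begin{remark}
\label{remark:Practical}
In computations, $\rho_Y$ is usually replaced by the mixture $K^{-1}\sum_{k=1}^K q(\cdot|X_k)$. The limit theorems of \citet{SK} concern the exact weights $w$, and so do ours.
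\end{remark}

\section{Convergence properties of the MCIS estimator}
\label{section:Convergence}

We first record the one estimate that we need for the chain $(X_k)$, and then state the law of large numbers (LLN) and the CLT.

\subsection{The original chain $(X_k)_{k\in\bN}$}

Write $\bP_x,\bE_x$ if $X_1=x$ and $\bP_\pi,\bE_\pi$ if $X_1\sim\pi$. By construction, Algorithm~\ref{alg:AcceptReject} has the Markov property in the following form:
\begin{equation}
\label{equ:Markov}
\text{given } Z_1,\dots,Z_n \text{ and } X_{n+1},\text{ the sequence } (Z_{n+k})_{k\in\bN} \text{ has law } \bP_{X_{n+1}}.
\end{equation}
In particular, $(Z_k)$ is stationary under $\bP_\pi$. Let $\pi(v)=\int v\,\mathrm d\pi$, let $\|\cdot\|_p$ be the norm of $L^p(\pi)$, and set
\[
Pv(x)\coloneqq\bE_x[v(X_2)],
\qquad
Qg(x)\coloneqq\bE_x[g(Y_1)].
\]
For $p\ge1$, the operators $P\colon L^p(\pi)\to L^p(\pi)$ and $Q\colon L^p(\rho_Y)\to L^p(\pi)$ preserve means, and they are contractions by Jensen's inequality.
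The total variation distance from stationarity is
\[
\delta_n(x)\coloneqq\|P^n(x,\cdot)-\pi\|_{\rm TV}=\sup_{|v|\le1}|P^nv(x)-\pi(v)|\le2,
\]
where $v$ may be complex valued. It is measurable in $x$, being twice the supremum of $|P^n(x,A)-\pi(A)|$ over a countable algebra that generates the Borel sets.
As in \citet{SK}, the chain is called \emph{geometrically ergodic} if, for some $r>1$,
\begin{equation}
\label{equ:GeometricErgodicity}
M(x)\coloneqq\sum_{n=0}^\infty r^n\delta_n(x)<\infty
\qquad\text{for all }x\in\bR^d.
\end{equation}
No integrability of $M$ is assumed, so the first task is to turn \eqref{equ:GeometricErgodicity} into an integrated bound.

\begin{lemma}
\label{lemma:Decay}
Let $(X_k)$ be geometrically ergodic.
\begin{compactenum}[(i)]
\item There are $B<\infty$ and $s>1$ such that $\pi(\delta_n)\le Bs^{-n}$ for all $n\ge0$.
\item If $v\in L^1(\pi)$, then $\|P^nv-\pi(v)\|_1\to0$.
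\item If $v\in L^{2+\epsilon}(\pi)$ for some $\epsilon>0$, then $\sum_{n\ge0}\|P^nv-\pi(v)\|_2<\infty$.
\end{compactenum}
\end{lemma}

These facts are known, and (i) is due to \citet[Theorem~2.1]{NT}. Appendix~\ref{section:Proofs} derives them directly from \eqref{equ:GeometricErgodicity}.

\subsection{Law of large numbers and central limit theorem}

Harris positivity of $(X_k)$ means that, from every initial point, each set of positive $\pi$-measure is almost surely visited infinitely often.

\begin{theorem}[LLN for MCIS]
\label{theorem:LLN}
Let Assumption~\ref{assumption:Stationary} hold, let $(X_k)$ be Harris positive and let $f\in L^1(\mu)$. Then $\IS_K(f)\to\bE_\mu[f]$ almost surely, for every distribution of $X_1$.
\end{theorem}

We include this companion result, with its classical proof, for completeness. The proof of the main theorem does not use it.

\begin{theorem}[CLT for MCIS]
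\label{theorem:CLT}
Let Assumption~\ref{assumption:Stationary} hold, let $f\in L^1(\mu)$ and put $h(x,y)\coloneqq(\phi(y),w(y))^\top$. Suppose that
\begin{compactenum}[(i)]
\item $(X_k)$ is geometrically ergodic,
\item $\phi,w\in L^{2+\epsilon}(\rho_Y)$ for some $\epsilon>0$.
\end{compactenum}
Then the matrix series
\[
\gamma_h\coloneqq\frac{\gamma_h^{(1)}}{2}+\sum_{k=2}^\infty\gamma_h^{(k)},
\qquad
\gamma_h^{(k)}\coloneqq\Cov_\pi[h(Z_1),h(Z_k)]+\Cov_\pi[h(Z_k),h(Z_1)],
\]
converges absolutely and, for every distribution of $X_1$,
\[
\sqrt K\left(\IS_K(f)-\bE_\mu[f]\right)\xrightarrow{\rm d}\cN(0,\gamma_{\rm CLT}),
\qquad
\gamma_{\rm CLT}\coloneqq\evid^{-2}\,c^\top\gamma_h\,c,
\qquad
c\coloneqq\begin{pmatrix}1\\-\bE_\mu[f]\end{pmatrix}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{section:Proofs}. They contain Theorems~3.2 and~3.3 of \citet{SK}. The further hypotheses listed there, such as continuity of $q$, are omitted because the proofs do not call on them.

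\subsection{Application to MH and ULA}

Reversibility plays no role, and $\pi$ may differ from $\mu$. Theorem~\ref{theorem:CLT} thus covers ULA, where $\alpha\equiv1$, as well as MH, where $\pi=\mu$. Conditions for geometric ergodicity of these algorithms can be found in \citet{RTa,RTb}.

\begin{remark}
In the statement of \citet{SK}, the covariances carry the subscript $X_1\sim\rho$. For MH this is the same as $X_1\sim\pi$. When $\pi\ne\mu$ it has to be read as $X_1\sim\pi$, which is what their proof gives.
The other reading can give a wrong variance. For example, let $d=1$, let $\psi$ be the standard normal density, let $\kappa(x)=\max\{-1,\min\{x,1\}\}$, and take
\[
\alpha\equiv1,
\qquad
q(y|x)=\psi(y)\left(1+\tfrac12\kappa(x)\kappa(y)\right),
\qquad
\rho=\psi\one_{[1,\infty)},
\qquad
f(x)=x.
\]
Then $\pi$ has density $\rho_Y=\psi$, and the chain is uniformly ergodic because $q(\cdot|x)\ge\psi/2$. The function $g=\phi-\bE_\mu[f]w$ satisfies $Qg=0$, so under either reading $c^\top\gamma_hc$ is the variance of $g(Y_1)$. This variance is larger by the factor $3/2$ for $X_1\sim\mu$ than for $X_1\sim\pi$.
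\end{remark}

\section{Related work}
\label{section:RelatedWork}

The proof of \citet{SK} was outlined in Section~\ref{section:Introduction}.
\citet{RS} study the related weights $\rho(Y_k)/q(Y_k|X_k)$ for MH. They also transfer irreducibility and Harris recurrence to the augmented chain, adapting an argument of \citet{VHF}, and then invoke the CLT of \citet{MW}. Like them, we center $f$ and use Slutsky's lemma, which makes a bivariate limit theorem unnecessary. Their centered summands have conditional mean zero given $X_k$. For MCIS this fails in general, so correlations have to be controlled.

The CLT of \citet{CG} combines the geometric mixing of geometrically ergodic chains with the CLT of \citet{Ibragimov} for strongly mixing sequences; see \citet{Jones}. \citet{RR} give a proof by regeneration.
The usual passage from \eqref{equ:GeometricErgodicity} to an integrated bound goes through small sets, splitting and Kendall's renewal theorem \citep{NT,MT}. The recent account of \citet{GLR} also builds on this theory.
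The induction that proves Lemma~\ref{lemma:Decay}(i) resembles a drift argument, but it needs no minorization and no return times. We have not seen it elsewhere.

The other standard route solves a Poisson equation and applies a martingale CLT \citep{GL}. It is also the route to asymptotic normality in the recent characterization of Markov chain CLTs by \citet{BRZ}.
The closest predecessor of our argument in this line is \citet{DJ}, who treat waste recycling estimators through the Poisson equation of the original chain. They assume that a square integrable solution exists.
To prove Theorem~\ref{theorem:CLT} along these lines, one needs such a solution, an ergodic theorem, the martingale CLT, an identification of the variance and a change of initial distribution. We use the same Poisson equation, but obtain its solution from Lemma~\ref{lemma:Decay} and replace the next three ingredients by a single expansion.

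That expansion uses classical devices. Writing the characteristic function as a power of an operator goes back to \citet{Nagaev}, whose method perturbs an isolated eigenvalue. We need no spectral gap, since an approximate eigenfunction suffices. It is built by the perturbed test function method \citep{Kurtz,PSV}, and the errors are summed by telescoping, as in the proof of the ordinary CLT by \citet{Trotter}.
Discarding a fixed number of terms to change the initial distribution is standard, as is the zero--one argument behind the LLN \citep[cf.][Section~17.1]{MT}.

\section{Conclusion and outlook}
\label{section:Conclusion}

The CLT for MCIS follows from an induction, a truncation and a Taylor expansion, all carried out on the state space of the original chain.
The acceptance step enters only through the Markov property \eqref{equ:Markov}. The same proof therefore applies to schemes with several proposals per step. With $Y_k=X_k$, Lemma~\ref{lemma:Decay} and Proposition~\ref{prop:CLT} also give a self-contained proof of the theorem of \citet{CG}.

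The argument does not cover the estimated weights of Remark~\ref{remark:Practical}, which depend on the whole trajectory. \citet{AKW} bound the error of importance sampling with an estimated density when new samples are drawn from that density. Recycled proposals would require a further idea.

\newpage
\appendix

\section{Proofs}
\label{section:Proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:Decay}]
With $M$ and $r$ as in \eqref{equ:GeometricErgodicity}, choose $B\ge2$ so large that $C\coloneqq\{M\le B\}$ has $\pi(C)>0$. Put $s\coloneqq\min\{r,\,1+\pi(C)/B\}$ and
\[
W_n\coloneqq s^n\delta_n+\sum_{k=0}^{n-1}s^k\big(P^k\one_C-\pi(C)\big).
\]
Since $\pi(W_n)=s^n\pi(\delta_n)$, claim (i) follows if $W_n\le B$ everywhere. We show this by induction, starting from $W_0=\delta_0\le2$.
On $C$ we have $W_{n+1}\le\sum_{k\le n+1}s^k\delta_k\le M\le B$.
Outside $C$, the triangle inequality $\delta_{n+1}\le P\delta_n$ and the induction hypothesis give
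\[
W_{n+1}\le sPW_n-\pi(C)\le sB-\pi(C)\le B.
\]

For (ii) and (iii), let $p\in\{1,2\}$ and note that $\|\delta_n\|_p\le\|\delta_n\|_2\le(2Bs^{-n})^{1/2}$ by (i). Splitting $v$ according to whether $|v|\le s^{n/4}$, we get
\[
\|P^nv-\pi(v)\|_p
\le s^{n/4}\|\delta_n\|_p+2\big\|v\one_{\{|v|>s^{n/4}\}}\big\|_p.
\]
The first term is at most $\sqrt{2B}\,s^{-n/4}$. For $p=1$ the second term tends to zero by dominated convergence. For $p=2$ it is at most $2s^{-n\epsilon/8}\,\pi(|v|^{2+\epsilon})^{1/2}$, which is summable.
\end{proof}

The lemma controls the correlations of the proposals. Let $g_1,g_2\in L^{2+\epsilon}(\rho_Y)$ have mean zero. By \eqref{equ:Markov},
\begin{equation}
\label{equ:Covariance}
\bE_\pi[g_1(Y_1)\,g_2(Y_k)]=\bE_\pi\big[g_1(Y_1)\,(P^{k-2}Qg_2)(X_2)\big],
\qquad k\ge2.
\end{equation}
These terms are absolutely summable over $k$, by the Cauchy--Schwarz inequality and Lemma~\ref{lemma:Decay}(iii) with $v=Qg_2$.

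\begin{proposition}
\label{prop:CLT}
Let $(X_k)$ be geometrically ergodic and let the real function $g\in L^{2+\epsilon}(\rho_Y)$, $\epsilon>0$, have mean zero. Then, for every distribution of $X_1$, the sums $\Sigma_K\coloneqq\sum_{k=1}^Kg(Y_k)$ satisfy
\[
\frac{\Sigma_K}{\sqrt K}\xrightarrow{\rm d}\cN(0,\sigma^2),
\qquad
\sigma^2\coloneqq\bE_\pi[g(Y_1)^2]+2\sum_{k=2}^\infty\bE_\pi[g(Y_1)g(Y_k)].
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lemma:Decay}(iii), the series $u\coloneqq\sum_{n\ge0}P^nQg$ converges in $L^2(\pi)$, and $u=Qg+Pu$. Put
\[
G\coloneqq g(Y_1),
\qquad
U\coloneqq u(X_2),
\qquad
a(x)\coloneqq\bE_x\big[\tfrac12G^2+GU\big].
\]
Then $a\in L^1(\pi)$, and $\sigma^2=2\pi(a)$ by \eqref{equ:Covariance}. Since $\bE_\pi[G+U\,|\,X_1]=u(X_1)$ has the same law as $U$ under $\bP_\pi$, Jensen's inequality shows that $\sigma^2=\bE_\pi[(G+U)^2]-\bE_\pi[U^2]\ge0$.

\emph{An approximate eigenfunction.}
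For $\tau\in\bR$ define
\[
T_\tau v(x)\coloneqq\bE_x\big[e^{i\tau G}v(X_2)\big].
\]
This is a contraction of $L^1(\pi)$ because $|T_\tau v|\le P|v|$, and \eqref{equ:Markov} gives $T_\tau^K1(x)=\bE_x[e^{i\tau\Sigma_K}]$.
Fix $m\in\bN$ and let
\[
F_\tau\coloneqq1+i\tau u-\tau^2b,
\qquad
b\coloneqq\sum_{j=0}^{m-1}P^ja,
\qquad\text{so that}\qquad
a+Pb=b+P^ma.
\]
Multiplying out, we find
\[
e^{i\tau G}F_\tau(X_2)=1+i\tau(G+U)-\tau^2\big(\tfrac12G^2+GU+b(X_2)\big)+R_\tau,
\]
where
\[
R_\tau=\big(e^{i\tau G}-1-i\tau G+\tfrac12\tau^2G^2\big)
+i\tau U\big(e^{i\tau G}-1-i\tau G\big)
-\tau^2b(X_2)\big(e^{i\tau G}-1\big).
\]
As $\tau\to0$, the ratio $|R_\tau|/\tau^2$ tends to zero pointwise. It is bounded by the $\bP_\pi$-integrable variable $G^2+2|GU|+2|b(X_2)|$, so $\bE_\pi|R_\tau|=o(\tau^2)$. Conditioning on $X_1$ therefore yields, in $L^1(\pi)$,
\[
T_\tau F_\tau=1+i\tau(Qg+Pu)-\tau^2(a+Pb)+o(\tau^2)=F_\tau-\tau^2P^ma+o(\tau^2).
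\]
The number $\lambda_\tau\coloneqq e^{-\tau^2\sigma^2/2}\in(0,1]$ satisfies $\lambda_\tau F_\tau=F_\tau-\tau^2\pi(a)+o(\tau^2)$ in $L^1(\pi)$. Hence
\begin{equation}
\label{equ:Eigenfunction}
\|T_\tau F_\tau-\lambda_\tau F_\tau\|_1\le\tau^2\,\|P^ma-\pi(a)\|_1+o(\tau^2).
\end{equation}

\emph{Stationary start.}
Fix $t\in\bR$ and from now on let $\tau=t/\sqrt K$. The telescoping identity $T_\tau^K-\lambda_\tau^K=\sum_{j=0}^{K-1}\lambda_\tau^{K-1-j}\,T_\tau^j\,(T_\tau-\lambda_\tau)$ and the contraction property give
\[
\big|\bE_\pi[e^{i\tau\Sigma_K}]-e^{-t^2\sigma^2/2}\big|
\le\|T_\tau^K1-\lambda_\tau^K\|_1
\le2\|F_\tau-1\|_1+K\,\|T_\tau F_\tau-\lambda_\tau F_\tau\|_1.
\]
By \eqref{equ:Eigenfunction}, the upper limit of the right-hand side as $K\to\infty$ is at most $t^2\|P^ma-\pi(a)\|_1$. The left-hand side does not depend on $m$, so it tends to zero by Lemma~\ref{lemma:Decay}(ii).

\emph{Arbitrary start.}
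Fix $x\in\bR^d$ and $n\in\bN$. For $K>n$, the function $v=T_\tau^{K-n}1$ satisfies $|v|\le1$ everywhere, so by \eqref{equ:Markov}
\[
\big|\bE_x[e^{i\tau(\Sigma_K-\Sigma_n)}]-\bE_\pi[e^{i\tau(\Sigma_K-\Sigma_n)}]\big|=|P^nv(x)-\pi(v)|\le\delta_n(x).
\]
Since $\tau\Sigma_n\to0$ pointwise as $K\to\infty$, deleting $\Sigma_n$ changes both expectations by $o(1)$. Thus
\[
\limsup_{K\to\infty}\big|\bE_x[e^{i\tau\Sigma_K}]-e^{-t^2\sigma^2/2}\big|\le\delta_n(x)\xrightarrow[n\to\infty]{}0.
\]
By bounded convergence, the characteristic function of $\Sigma_K/\sqrt K$ tends to $e^{-t^2\sigma^2/2}$ for every distribution of $X_1$. L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:CLT}]
Each entry of $\gamma_h$ converges absolutely, by \eqref{equ:Covariance} applied to the centered versions of $\phi$ and $w$.
By \eqref{equ:Means}, the functions $g\coloneqq\phi-\bE_\mu[f]\,w$ and $w-\evid$ have mean zero, so Proposition~\ref{prop:CLT} applies to both. Whenever the denominator is nonzero,
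\[
\sqrt K\left(\IS_K(f)-\bE_\mu[f]\right)=\frac{K^{-1/2}\sum_{k=1}^Kg(Y_k)}{K^{-1}\sum_{k=1}^Kw(Y_k)}.
\]
The proposition for $w-\evid$ shows that the denominator tends to $\evid>0$ in probability. The proposition for $g$ shows that the numerator tends to $\cN(0,\sigma^2)$ in distribution, where $\sigma^2=c^\top\gamma_h\,c$ because $g(Y_k)=c^\top h(Z_k)$. Slutsky's lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:LLN}]
Let $A$ be a shift invariant event for the sequence $(Z_k)$ with $\bP_\pi(A)>0$. Put $H(x)\coloneqq\bP_x(A)$ and choose $\eta>0$ with $\pi(H\ge\eta)>0$. For any distribution of $X_1$, property \eqref{equ:Markov} and L\'evy's zero--one law give
\[
H(X_{n+1})=\bP(A\,|\,Z_1,\dots,Z_n,X_{n+1})\xrightarrow{\rm a.s.}\one_A.
\]
By Harris positivity, $H(X_n)\ge\eta$ infinitely often almost surely, so $\bP(A)=1$.
In particular, the stationary sequence $(Z_k)$ is ergodic under $\bP_\pi$. By Birkhoff's ergodic theorem and \eqref{equ:Means}, the shift invariant event
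\[
A=\Big\{K^{-1}\textstyle\sum_{k=1}^K\phi(Y_k)\to\evid\,\bE_\mu[f]\ \text{ and }\ K^{-1}\sum_{k=1}^Kw(Y_k)\to\evid\Big\}
\]
has $\bP_\pi(A)=1$. It therefore has probability one for every distribution of $X_1$, and on this event $\IS_K(f)\to\bE_\mu[f]$.
\end{proof}

\end{document}
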